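# The smallest weighted samples satisfying Vapnik's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many weighted points must be kept from a finitely supported distribution, in the worst case, if Vapnik's relative deviation inequality is to hold over a given class of nonnegative functions. For every such class the answer is a shattering dimension, up to absolute constant factors in the size and in the tolerance. For linear forms of the inequality with relative error at most 1/2, and for absolute errors over arbitrary real valued classes, the dimension is a margin VC dimension of the convex hull. In these cases the factor in the tolerance can be taken arbitrarily close to one, and weighted samples are essentially as compact as any other summary of the data.

## 1. Introduction

Vapnik's theorem on relative deviations [16] gives a sample size at which the empirical measure $Q$ of a random sample from $P$ is likely to satisfy

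$$Pf-Qf\le\delta\sqrt{Pf}\tag{1}$$

for all indicator functions $f$ in a class $F$. Hole [9] sharpened the bound, and used it to say when a small training error certifies a small global error. For a statement of that kind at a fixed error level, it is enough to have a linear inequality

$$Pf-Qf\le\eta Pf+\delta.\tag{2}$$

The underlying question is how many examples such a certificate needs. We answer it, class by class, for examples which may be selected and weighted.

Let $m(\eta,\delta)$ be the least $m$ such that every finitely supported $P$ has a weighted subsample of size $m$ satisfying (2). Let $d(\eta,\delta)$ be the largest number of points which convex combinations of $F$ can split in every way, with a gap exceeding the tolerance in (2). Theorem 1 implies that

$$\tfrac12\,d(2\eta,2\delta)\ \le\ m(\eta,\delta)\ \le\ 66\,d(\tfrac34\eta,\tfrac34\delta).$$

This holds for every real valued class if $\eta=0$, and for every nonnegative class if $\eta\le1/4$. No boundedness is assumed. Some change of tolerance is unavoidable, and theorem 1 gives the correct order of its cost. Theorem 3 is the corresponding result for (1).

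Two consequences concern the linear form. If all data sets of one single size can be halved, then data sets of every size can be reduced to a comparable size, without the errors accumulating (corollary 2). Also, a summary of the data in $b\ge1$ bits can be replaced by $O(b)$ weighted data points, at a slightly larger tolerance (theorem 2).

For random samples and absolute errors, the relevant quantity is the fat shattering dimension of $F$ itself (see [1] [4]). Bounds for selected samples are usually obtained by repeated halving [11] [8] [13], which adds up errors over all intermediate sizes. Class dependent upper bounds for $\epsilon$-nets are given in [10]. The results closest to ours are in [2] and [5]. The $\gamma$-VC dimension of [2] is essentially $d(0,\delta)$ for classes of sets, and it is bounded there by means of discrepancy. That argument corresponds to the easy left inequality above; to our knowledge the right one is new. In [5], volumes are shown to determine hereditary discrepancy in any norm up to a logarithmic factor, and one partial coloring step up to a constant.

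Our proofs use only Sauer's lemma, random sampling and linear programming. Lemma 1 is a relative of the double sample argument, formulated for partial concepts in the sense of [3]. The use of a linear objective to force many weights to zero is in the spirit of [6].

## 2. Notation

Throughout, $F$ is a nonempty class of real functions on a nonempty set $X$, and $\operatorname{conv}F$ is its convex hull. All measures are nonnegative and finitely supported. We write $|\mu|$ for the mass of $\mu$ and $\mu f$ for the integral of $f$. The set of probability measures is $\mathcal P$, and

$$\operatorname{dist}(P,Q)=\sum_x\max\{0,Q(x)-P(x)\}.$$

A *subsample* of $P$ of size $m$ is a $Q\in\mathcal P$ with at most $m$ atoms, all in $\operatorname{supp}P$. The empirical measure of a sequence $x$ is $\hat P_x$.

Let $\mathcal S$ be a family of pairs $(W,Y)$ of disjoint sets. We say that $\mathcal S$ *shatters* a finite set $S$ if for every splitting of $S$ into nonempty parts $S_1,S_2$ there is a pair with $S_1\subseteq W$ and $S_2\subseteq Y$. One-point sets are always shattered, and so are subsets of shattered sets.

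## 3. Basic results

Let $0\le\eta<1$ and $\delta\ge0$. We call $(\eta,\delta)$ *admissible* if $\eta=0$ or all functions in $F$ are nonnegative. Only admissible pairs are considered, so $\eta g+\delta\ge0$ for all $g\in\operatorname{conv}F$.

We call $Q$ an $(\eta,\delta)$-*approximation* of $P$ if (2) holds for all $f\in F$. Let $m(\eta,\delta)$ be the least $m$ such that every $P\in\mathcal P$ has a subsample of size $m$ with this property.

A set $W$ is *separated* from a set $Y$ if there is a $g\in\operatorname{conv}F$ with

$$g(w)-g(y)>\eta g(w)+\delta\qquad\text{for all }w\in W,\ y\in Y.$$

Such sets are necessarily disjoint. A set is $(\eta,\delta)$-*shattered* if the family of separated pairs shatters it, and $d(\eta,\delta)$ is the supremum of the sizes of these sets. Both $m$ and $d$ may be infinite.

Finally, we write $\mu\to\nu$ if $|\mu|=|\nu|$ and

$$\nu f\ge(1-\eta)\mu f-\delta|\mu|\qquad\text{for all }f\in F.$$

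This relation is reflexive, and it is preserved under sums and nonnegative multiples.

**Lemma 1.** *Let $\mu\in\mathcal P$, and let $\mathcal S$ be a family of pairs of disjoint subsets of $\operatorname{supp}\mu$ which shatters no set of more than $d$ points, where $d\ge1$ is an integer.*

*(a) There is a nonempty $Y_0\subseteq\operatorname{supp}\mu$ with at most $18d$ points such that $\mu(W)\le1/4$ whenever $(W,Y_0)\in\mathcal S$.*

*(b) There is an absolute integer constant $C_0\ge12$ such that, with probability greater than $1/2$, an independent sample $x$ of length $C_0d$ from $\mu$ satisfies $\mu(W)+\hat P_x(Y)\le21/20$ for all $(W,Y)\in\mathcal S$.*

**Lemma 2.** *Let $F$ be finite, let $\rho$ be a measure, and let $Y\subseteq\operatorname{supp}\rho$ be nonempty.*

*(a) There are a measure $\mu\le\rho$ and a measure $\nu$ on $Y$ such that $\mu\to\nu$ and $\operatorname{supp}(\rho-\mu)$ is separated from $Y$.*

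*(b) There is a measure $\rho'$ on $\operatorname{supp}\rho$ such that $\rho\to\rho'$ and $(\operatorname{supp}\rho')\setminus Y$ is separated from $Y$.*

The proofs are given in appendices 1 and 2. Lower bounds come from the next observation.

**Lemma 3.** *Let $P,Q\in\mathcal P$ be supported in an $(\eta,\delta)$-shattered set $S$, and assume $\operatorname{dist}(P,Q)\ge\kappa>0$. Then $Q$ is not a $(\kappa\eta,\kappa\delta)$-approximation of $P$.*

*Proof.* Write $(1-\kappa\eta)P-Q=A-B$, where $A$ and $B$ are measures with disjoint supports. Then $|B|\ge\operatorname{dist}(P,Q)\ge\kappa$ and $|A|=|B|-\kappa\eta>0$. Let $g$ separate $W=\operatorname{supp}A$ from $S\setminus W$, and put $v=\min_Wg$ and $u=\max_{S\setminus W}g$. Since $v-u>\eta v+\delta\ge0$,

$$(1-\kappa\eta)Pg-Qg\ \ge\ |A|v-|B|u\ =\ |B|(v-u)-\kappa\eta v\ >\ \kappa\delta.$$

As $g$ is a convex combination, the same strict inequality holds for some $f\in F$. ■

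**Theorem 1.** *Let $(\eta,\delta)$ be admissible with $\eta\le1/2$, put $d=d(\eta,\delta)$, and let $\theta\in(0,1)$. Then*

$$m\big((1-\theta)\eta,(1-\theta)\delta\big)\ge\theta d,\tag{3}$$

$$m\big((1+\theta)\eta,(1+\theta)\delta\big)\le\big(70+9\log_2(1/\theta)\big)\,d.\tag{4}$$

*Moreover, $m(\frac43\eta,\frac43\delta)\le66d$.*

*Proof.* Let $P$ be uniform on a shattered set with $n$ points. A subsample with at most $\theta n$ atoms has distance at least $1-\theta$ from $P$, so (3) follows from lemma 3.

For the upper bounds, assume $d<\infty$ and fix $P\in\mathcal P$. The subsamples of $P$ of a given size form a compact set, and each $f$ imposes a closed condition on them. Passing to a subclass creates no new shattered sets. We may therefore assume that $F$ is finite.

We first cut $P$ into pieces of rapidly decreasing mass. Put $\rho_0=P$. If $\rho_j\ne0$, apply lemma 1(a) to $\rho_j/|\rho_j|$ and the separated pairs in its support, obtaining a set $Y_j$. Lemma 2(a) gives $\mu_j\le\rho_j$ and $\nu_j$ on $Y_j$ with $\mu_j\to\nu_j$. The support of $\rho_{j+1}=\rho_j-\mu_j$ is separated from $Y_j$, so $|\rho_{j+1}|\le|\rho_j|/4$. The support loses a point at every step, so $\rho_{J+1}=0$ for some $J$. Setting $\mu_j=\nu_j=0$ for $j>J$, we have

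$$P=\sum_j\mu_j,\qquad P\to\sum_j\nu_j,\qquad|\nu_j|\le4^{-j},\tag{5}$$

and each $\nu_j$ has at most $18d$ atoms.

Next we merge the pieces, starting from the last one. Let $\tau\ne0$ be any measure with at most $48d$ atoms. Choose $Y$ by lemma 1(a), applied to the uniform distribution on $\operatorname{supp}\tau$. Lemma 2(b) then gives $\tau'$ on $\operatorname{supp}\tau$ with $\tau\to\tau'$ and at most $18d+48d/4=30d$ atoms. For $\tau=0$ take $\tau'=0$.

Put $\sigma_j=0$ for $j>J$, and for $j=J,\dots,0$ define

$$\sigma_j=\frac{(\nu_j+\sigma_{j+1})'}{1-\eta}.$$

By induction $\sigma_j$ has at most $30d$ atoms, so the definition is legitimate. It gives

$$|\sigma_j|=|\nu_j|+|\sigma_{j+1}|+\eta|\sigma_j|,\qquad\sigma_jf\ge\nu_jf+\sigma_{j+1}f-\delta|\sigma_j|.\tag{6}$$

Since $\eta\le1/2$, we have $|\sigma_j|\le2(4^{-j}+|\sigma_{j+1}|)$, and hence $|\sigma_j|\le4^{1-j}$.

Fix an integer $k\ge1$, and put

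$$s=\sum_{j\ge k}|\sigma_j|\le\frac{16}{3}\,4^{-k},\qquad\sigma=\nu_0+\dots+\nu_{k-1}+\sigma_k.$$

Summing (6) over $j\ge k$ and using (5), we get

$$|\sigma|=1+\eta s,\qquad\sigma f\ge(1-\eta)Pf-(1+s)\delta.$$

Thus $Q=\sigma/|\sigma|$ is a subsample of $P$ of size $(18k+30)d$, and

$$Pf-Qf\le\frac{1+s}{1+\eta s}\,(\eta Pf+\delta)\le(1+s)(\eta Pf+\delta).$$

Taking $k=\lceil\log_4(16/(3\theta))\rceil$ gives (4), and $k=2$ gives the last assertion. ■

**Remark.** Neither (3) nor (4) can be substantially improved. If $F$ consists of all indicator functions on $n$ points, then $d(0,\delta)=n$ and $m(0,\delta)=\lceil(1-\delta)n\rceil$ for $\delta<1$. So for $\delta$ near 1, (3) is exact to within one point.

For (4), fix $d$ and $\theta$, and let $m_0=\lceil d\log_2(1/\theta)\rceil$. For large $N$ there is a tournament on $N$ vertices with the following property: for every set $Y$ of $j\le m_0$ vertices, at least $2^{-j-1}N+j$ other vertices have no arc into $Y$. Indeed, in a random tournament (cf. [7]) this number is binomial $(N-j,2^{-j})$, and Hoeffding's inequality and a union bound apply.

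Let $X$ consist of $d$ disjoint copies of this tournament. Let $F$ consist of all $f:X\to\{0,1,2\}$ with $f(x)\le f(y)+1$ whenever there is an arc from $x$ to $y$. A set is $(0,1)$-shattered exactly when it has at most one point in each copy, so $d(0,1)=d$.

Let $P$ be uniform, and let $Q$ have $m\le m_0$ atoms, $j_i$ of them in copy $i$. Define $f=0$ on $\operatorname{supp}Q$, $f=2$ at the other points with no arc into $\operatorname{supp}Q$, and $f=1$ elsewhere. Then $f\in F$ and

$$Pf-Qf\ge1+\frac1d\sum_i2^{-j_i-1}\ge1+2^{-m/d-1}.$$

Hence $m(0,1+\theta)\ge(\log_2(1/\theta)-1)d$.

Two-sided absolute errors are covered by applying theorem 1 to $F\cup(-F)$ with $\eta=0$. In geometric terms, an approximate Radon theorem always implies an approximate Carathéodory theorem.

**Corollary 1 (Geometric version).** *Let $X$ be a subset of a real normed space, and let $d\ge1$. Assume that any $d+1$ points of $X$ can be split into two nonempty parts whose convex hulls are at distance at most $\delta$. Then every point of $\operatorname{conv}X$ is within $4\delta/3$ of a convex combination of at most $66d$ points of $X$.*

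*Proof.* Let $F$ be the unit ball of the dual space. The assumption gives $d(0,\delta)\le d$, and $\sup_f(Pf-Qf)$ is the distance between the barycenters of $P$ and $Q$. ■

**Corollary 2.** *Let $(\eta,\delta)$ be admissible with $\eta\le1/4$, and let $n\ge1$. Assume that the uniform distribution on every set of $2n$ points has a subsample of size $n$ which is an $(\eta,\delta)$-approximation. Then $m(\frac83\eta,\frac83\delta)\le132n$.*

*Proof.* By lemma 3 with $\kappa=1/2$, no set of $2n$ points is $(2\eta,2\delta)$-shattered. Apply theorem 1. ■

## 4. Applications to learning

In this section $F$ is a class of loss functions, one for each hypothesis, and $P$ is the empirical distribution of a large data set. The following is the counterpart of corollary 2 in [9].

**Corollary 3.** *Let $F$ be nonnegative, $\gamma\in[0,1)$, $\epsilon>0$ and $\eta=3(1-\gamma)/8$. Every $P\in\mathcal P$ has a subsample $Q$ of size $66\,d(\eta,\eta\epsilon)$ such that, for all $f\in F$,*

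$$Qf\le\gamma\epsilon\quad\Longrightarrow\quad Pf\le\epsilon.$$

*Proof.* Theorem 1 gives $Qf\ge\frac{1+\gamma}2Pf-\frac{1-\gamma}2\epsilon$. The right side exceeds $\gamma\epsilon$ when $Pf>\epsilon$. ■

The conclusion holds with certainty for every learning algorithm. Since the selection uses $P$, the corollary concerns reducing data which are already available.

*The noiseless case.* Here $f$ is the indicator of the region where a hypothesis is unacceptable. The functions in $\operatorname{conv}F$ are networks with one hidden layer of such indicators and convex output weights. So the size needed in (2) for single units is governed by the margin capacity of networks built from them.

For example, if the error regions are intervals on the line, every $g\in\operatorname{conv}F$ has total variation at most 2. The alternating splitting then shows that $d(\eta,\delta)\le1+2/\delta$. Corollary 3 uses $O(1/((1-\gamma)\epsilon))$ examples, while the bound in [9] requires at least $4/((1-\gamma)^2\epsilon)$.

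*The noisy case.* Let $F$ consist of the differences between the loss of a hypothesis and the loss of a fixed best hypothesis for $P$, and take $\eta=0$. Theorem 1 gives a subsample of size $66\,d(0,\delta)$ on which every minimizer of the weighted training error has excess risk at most $4\delta/3$. The losses may be unbounded.

One might hope to do better by storing some other summary of the data. The next theorem limits what an arbitrary map $\phi$ can achieve.

**Theorem 2.** *Let $K>1$, and let $(\eta,\delta)$ be admissible with $K\eta\le1/2$. Let $\phi$ map $\mathcal P$ to a set with $M$ elements, and assume that $P'$ is an $(\eta,\delta)$-approximation of $P$ whenever $\phi(P)=\phi(P')$. Then*

$$m(K\eta,K\delta)\le C_K\ln(2M),$$

*where $C_K$ depends only on $K$.*

The assumption holds with $\eta=0$, for instance, if $\phi(P)$ determines every $Pf$ to within $\delta/2$.

*Proof.* Put $L=(1+K)/2$, and choose an integer $q\ge3$ with $1-2/q\ge1/L$. Suppose that a set of $qk$ points is $(L\eta,L\delta)$-shattered, and divide it into $k$ blocks of size $q$. For $z\in\{1,\dots,q\}^k$, let $P_z$ be uniform on the set consisting of point number $z_i$ from each block $i$. Then $\operatorname{dist}(P_z,P_{z'})$ is the fraction of coordinates where $z$ and $z'$ differ.

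If $\phi(P_z)=\phi(P_{z'})$, lemma 3 shows that this fraction is less than $1/L$. So $z$ and $z'$ agree in more than $2k/q$ coordinates. For fixed $z$, Hoeffding's inequality bounds the proportion of such $z'$ by $e^{-2k/q^2}$. Hence $M\ge e^{2k/q^2}$, which gives

$$d(L\eta,L\delta)\le q\left(1+\tfrac12q^2\ln M\right).$$

Now apply (4) at $(L\eta,L\delta)$ with $\theta=K/L-1$. ■

**Corollary 4.** *Let $X$ be a subset of a real normed space, and assume that $\operatorname{conv}X$ is covered by $M$ balls of radius $r$. Then every point of $\operatorname{conv}X$ is within $3r$ of a convex combination of at most $C\ln(2M)$ points of $X$, where $C$ is an absolute constant.*

*Proof.* Let $F$ be the dual unit ball, and let $\phi(P)$ be one of the balls containing the barycenter of $P$. Apply theorem 2 with $\eta=0$, $\delta=2r$ and $K=3/2$. ■

Maurey's method [12] derives covering bounds from sparse convex approximation, and corollary 4 is a converse to it. A converse of this type is proved in [15] for Hilbert spaces and polynomial rates, with linear combinations in place of convex ones.

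## 5. The square root variant

We now treat (1), where one subsample must serve all error levels at once. In this section $F$ is nonnegative and $\delta>0$. Let $m^*(\delta)$ be the least $m$ such that every $P\in\mathcal P$ has a subsample of size $m$ satisfying (1) for all $f\in F$.

For $\mu\in\mathcal P$, let $G(\mu)$ be the set of finite sums $\sum a_ff$ with $f\in F$, $a_f\ge0$ and $\sum a_f\sqrt{\mu f}\le1$. Call a measure $\mu\in\mathcal P$ with exactly $n$ atoms $\delta$-*shattered* if for every splitting of its support into nonempty parts $W,Y$ there is a $g\in G(\mu)$ with

$$g(w)-g(y)>\frac{\delta}{n\mu(w)}\qquad\text{for all }w\in W,\ y\in Y.\tag{7}$$

For uniform $\mu$, the required gap is simply $\delta$. Let $d^*(\delta)$ be the supremum of all such $n$.

In the next two lemmas, $F$ is finite and $d$ is an integer with $d\ge d^*(\delta)$. They are proved in appendices 3 and 4.

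**Lemma 4.** *If $\tau$ has at most $N$ atoms, there is a measure $\tau'$ on $\operatorname{supp}\tau$ with the same mass and at most $18d+N/4$ atoms, such that*

$$\tau f-\tau'f\le(N/d)\,\delta\sqrt{|\tau|\,\tau f}\qquad\text{for all }f\in F.$$

**Lemma 5.** *Put $C_1=3C_0$, and let $\rho\ne0$ be a measure. There are a measure $\mu\le\rho$ and a measure $\nu$ on at most $C_1d$ points of $\operatorname{supp}\rho$ such that $|\nu|=|\mu|$ and*

$$\mu f-\nu f\le6\delta\sqrt{|\rho|\,\rho f}\qquad\text{for all }f\in F.$$

*Moreover, $\rho-\mu$ has fewer atoms than $\rho$, and mass at most $|\rho|/4$.*

**Theorem 3.** *There is an absolute constant $C$ such that for every nonnegative class $F$ and every $\delta>0$,*

$$m^*(\delta/2)\ge\tfrac12\,d^*(\delta)\qquad\text{and}\qquad m^*(C\delta)\le C\,d^*(\delta).$$

*Proof.* Let $\mu$ be $\delta$-shattered with $n$ atoms, and let $Q$ be a subsample with at most $n/2$ atoms. Write $\mu-Q=A-B$ with disjoint supports, so that $|A|=|B|>0$. Take $g$ as in (7) for $W=\operatorname{supp}A$. Since $A(w)=\mu(w)$ for at least $n/2$ points,

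$$\mu g-Qg\ge\sum_{w\in W}A(w)\big(g(w)-\max_Yg\big)>\sum_{w\in W}\frac{\delta A(w)}{n\mu(w)}\ge\frac\delta2.$$

If (1) held with tolerance $\delta/2$, the definition of $G(\mu)$ would give $\mu g-Qg\le\delta/2$. This proves the first inequality.

For the second, let $d=d^*(\delta)<\infty$ and fix $P$. As in theorem 1, we may take $F$ finite. Starting with $\rho_0=P$, apply lemma 5 repeatedly to obtain $\mu_j$, $\nu_j$ and $\rho_{j+1}=\rho_j-\mu_j$, until $\rho_{J+1}=0$. Then $\rho_j\le P$ and $|\rho_j|\le4^{-j}$, so

$$\mu_jf-\nu_jf\le6\delta\,2^{-j}\sqrt{Pf}.\tag{8}$$

Put $\sigma_{J+1}=0$. For $j=J,\dots,0$, let $\tau_j=\nu_j+\sigma_{j+1}$, and let $\sigma_j=\tau_j'$ be given by lemma 4 with $N=2C_1d$. By induction, $\sigma_j$ has mass $|\rho_j|$ and at most $18d+C_1d/2\le C_1d$ atoms. With $a_j=2C_1\delta\,2^{-j}$ we have

$$\sigma_jf\ge\max\{0,\ \tau_jf-a_j\sqrt{\tau_jf}\}.$$

The right side is a nondecreasing function of $\tau_jf$. We may therefore replace $\tau_jf$ by $\min\{\tau_jf,\rho_jf\}$, which is at most $Pf$. This gives

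$$\sigma_jf\ge\min\{\tau_jf,\rho_jf\}-a_j\sqrt{Pf}.\tag{9}$$

Let $E_j=\max\{0,\rho_jf-\sigma_jf\}$. Since $\rho_j-\tau_j=(\mu_j-\nu_j)+(\rho_{j+1}-\sigma_{j+1})$, the estimates (8) and (9) yield

$$E_j\le E_{j+1}+(6+2C_1)\,\delta\,2^{-j}\sqrt{Pf}.$$

Thus $Q=\sigma_0$ is a subsample of size $C_1d$ with $Pf-Qf\le(12+4C_1)\,\delta\sqrt{Pf}$. ■

## Appendix 1: Proof of lemma 1

We may assume that $\mathcal S$ is nonempty. Let $x_1,\dots,x_n$ be independent with law $\mu$, where $n\ge d$, and let $t\in[0,1]$. We claim that

$$E\max_{(W,Y)\in\mathcal S}\ \prod_{i=1}^n\big(1-t+t\mu(W)+t1_Y(x_i)\big)\le(en/d)^d.\tag{10}$$

Expanding the product, we see that the left side is at most

$$\sum_{I\subseteq\{1,\dots,n\}}t^{|I|}(1-t)^{n-|I|}\sum_{J\subseteq I}E\max_{(W,Y)}\ \mu(W)^{|J|}\prod_{i\in I\setminus J}1_Y(x_i).$$

Fix $I$. Call $J\subseteq I$ *realized* if some pair has $x_i\in W$ for $i\in J$ and $x_i\in Y$ for $i\in I\setminus J$. Conditioning on $(x_i)_{i\in I\setminus J}$ shows that the last expectation is at most the probability that $J$ is realized. So the inner sum is at most the expected number of realized sets.

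Suppose the realized sets cut out all subsets of some $d+1$ indices. Since $W$ and $Y$ are always disjoint, the corresponding points would be distinct. They would also be shattered by $\mathcal S$, which is impossible. By Sauer's lemma [14], a family of subsets of $I$ with no such $d+1$ indices has at most $\sum_{i\le d}\binom ni\le(en/d)^d$ members. This proves (10).

For (a), take $t=1$ and $n=18d$. For some sample the maximum in (10) is at most $(18e)^d<49^d$. Let $Y_0$ be the set of its points. If $(W,Y_0)\in\mathcal S$, then $(1+\mu(W))^{18}<49$. Since $(5/4)^{18}>55$, this gives $\mu(W)<1/4$.

For (b), take $t=1/40$. The factors in (10) are $1+tz_i$, where $z_i=\mu(W)+1_Y(x_i)-1\in[-1,1]$, and $\ln(1+tz_i)\ge tz_i-t^2$. If $\mu(W)+\hat P_x(Y)>21/20$, the product exceeds $e^{n/1600}$. By Markov's inequality with $n=C_0d$, the probability that this happens for some pair is at most $(eC_0e^{-C_0/1600})^d$. This is less than $1/2$ when $C_0$ is large enough. ■

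## Appendix 2: Proof of lemma 2

(a) The pairs $(\mu,\nu)$ with $\mu\le\rho$, $\nu$ supported in $Y$ and $\mu\to\nu$ form a nonempty compact set. Choose one with $|\mu|$ maximal, and let $W=\operatorname{supp}(\rho-\mu)$. If $W$ is empty, we are done.

Otherwise there are no probability measures $\alpha$ on $W$ and $\beta$ on $Y$ with $\alpha\to\beta$, since a small multiple of $(\alpha,\beta)$ could be added to $(\mu,\nu)$. Consider the finite game with payoff $(1-\eta)f(w)-f(y)-\delta$. We have just shown that against every distribution on $W\times Y$, some $f\in F$ has positive expected payoff. By the minimax theorem, some $g\in\operatorname{conv}F$ has positive payoff against every pair $(w,y)$. This $g$ separates $W$ from $Y$.

(b) We use linear programming duality in the following form. Let $V$ be finite, and let $\nu$ minimize $\nu c$ among probability measures on $V$ satisfying finitely many constraints $\nu f\ge b_f$. Then there are a real number $c_0$ and multipliers $a_f\ge0$, with $a_f=0$ unless $\nu f=b_f$, such that

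$$h:=\sum_fa_ff\le c_0+c\ \text{ on }V,\qquad\text{with equality on }\operatorname{supp}\nu.\tag{11}$$

By scaling, assume $|\rho|=1$, and put $V=\operatorname{supp}\rho$. Let $\nu$ minimize $\nu(V\setminus Y)$ among measures on $V$ with $\rho\to\nu$. The program is feasible, since $\rho\to\rho$. Suppose that $W=(\operatorname{supp}\nu)\setminus Y$ is nonempty, and apply (11) with $c=1_{V\setminus Y}$. Then $h=c_0+1$ on $W$ and $h\le c_0$ on $Y$, so $a=\sum a_f>0$.

Put $g=h/a$, $u=c_0/a$ and $v=(c_0+1)/a$. Then $g\le v$ on $V$, $g=v$ on $W$, and $g\le u$ on $Y$. Also $\nu g>u$, because $g\ge u$ on $\operatorname{supp}\nu$ and $\nu(W)>0$. Since $g$ is a convex combination of functions whose constraints are tight,

$$u<\nu g=(1-\eta)\rho g-\delta\le(1-\eta)v-\delta.$$

So $g$ separates $W$ from $Y$, and we take $\rho'=\nu$. ■

## Appendix 3: Proof of lemma 4

The case $\tau=0$ is trivial, so by scaling assume $|\tau|=1$. Put $V=\operatorname{supp}\tau$. Let $\mathcal S$ consist of the pairs $(W,Y)$ of subsets of $V$ for which some $g\in G(\tau)$ satisfies

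$$g(w)-g(y)>\frac{\delta}{d\,\tau(w)}\qquad\text{for all }w\in W,\ y\in Y.$$

Suppose that $\mathcal S$ shatters a set $S$ of $d+1$ points, and let $\mu$ be $\tau$ conditioned on $S$. Since $\tau(S)\,\mu f\le\tau f$, we have $\sqrt{\tau(S)}\,g\in G(\mu)$ for all $g\in G(\tau)$. After this rescaling the gaps exceed

$$\frac{\delta}{d\sqrt{\tau(S)}\,\mu(w)}\ge\frac{\delta}{(d+1)\mu(w)}.$$

So $\mu$ is $\delta$-shattered, contradicting $d^*(\delta)\le d$. We may therefore choose $Y$ by lemma 1(a), applied to $\mathcal S$ and the uniform distribution on $V$.

Let $c(x)=0$ on $Y$ and $c(x)=1/\tau(x)$ on $V\setminus Y$. Let $\nu$ minimize $\nu c$ among probability measures on $V$ satisfying

$$\nu f\ge\tau f-(N/d)\,\delta\sqrt{\tau f}\qquad\text{for all }f\in F.$$

The measure $\tau$ is feasible. Take $h$ from (11), and put $a=\sum a_f\sqrt{\tau f}$. Only tight constraints occur in $h$, so

$$(N/d)\,\delta a=\tau h-\nu h\le\tau c-\nu c\le\operatorname{card}(V\setminus Y)<N.$$

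Choose $a'$ with $a<a'<d/\delta$. Then $g=h/a'$ lies in $G(\tau)$. For $w\in W=(\operatorname{supp}\nu)\setminus Y$ and $y\in Y$, (11) gives

$$g(w)-g(y)\ge\frac1{a'\tau(w)}>\frac{\delta}{d\,\tau(w)}.$$

Hence $(W,Y)\in\mathcal S$, and $W$ has at most $N/4$ points. We take $\tau'=\nu$. ■

## Appendix 4: Proof of lemma 5

By scaling, assume $|\rho|=1$, and work on $\operatorname{supp}\rho$. If $\rho f\le\delta^2$, then $\mu f\le\rho f\le\delta\sqrt{\rho f}$ for every $\mu\le\rho$. We may therefore discard such $f$. If no function remains, take $\mu=\rho$ and let $\nu$ be a single atom.

For each probability vector $\lambda$ on the remaining functions, put

$$g_\lambda=\sum_f\lambda_f\frac f{\sqrt{\rho f}},\qquad\psi_\lambda=\sum_f\lambda_f\frac f{\rho f}.$$

We will find a nonempty set $Y$ of at most $C_1d$ points such that, for all $\lambda$,

$$\rho\{g_\lambda>\max_Yg_\lambda+6\delta\}\le1/4.\tag{12}$$

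The lemma then follows from lemma 2(a), applied to the class $\{f/\sqrt{\rho f}\}$ with parameters $(0,6\delta)$.

Let $U$ be uniform on a set where $\psi_\lambda\le36$. Jensen's inequality gives

$$\sum_f\lambda_f\sqrt{Uf/\rho f}\le\sqrt{U\psi_\lambda}\le6.$$

Since $\sqrt{\rho f}>\delta$ for the remaining functions, it follows that

$$g_\lambda/6\in G(U)\qquad\text{and}\qquad\delta\psi_\lambda/6\in G(U).\tag{13}$$

Let $\mathcal S_1$ consist of the pairs $(W,Z)$ such that, for some $\lambda$, we have $\psi_\lambda\le36$ on $W\cup Z$ and $g_\lambda(w)-g_\lambda(z)>6\delta$ for all $w\in W$, $z\in Z$. By (13), the uniform distribution on a set shattered by $\mathcal S_1$ is $\delta$-shattered. So such a set has at most $d$ points.

Let $\mathcal S_2$ consist of the pairs $(\{\psi_\lambda\le20\},\{\psi_\lambda>36\})$. Suppose it shatters $n+2$ points, and delete two of them to obtain a set $S$. On $S$, all $2^n$ patterns of the conditions $\psi_\lambda\le20$ and $\psi_\lambda>36$ occur, including the two constant patterns.

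The compact convex set of vectors $\psi_\lambda|_S$ must then contain the cube $[20,36]^S$. Otherwise there would be a point $p$ of the cube and a vector $b$ with $b\cdot\psi_\lambda|_S<b\cdot p$ for all $\lambda$. This fails for a $\lambda$ with $\psi_\lambda>36$ where $b>0$ and $\psi_\lambda\le20$ elsewhere on $S$.

In particular, all vertices of the cube occur. By (13), the uniform distribution on $S$ satisfies (7) with gaps $16\delta/6>\delta$. So $n\le d$, and $\mathcal S_2$ shatters at most $d+2\le3d$ points.

Now apply lemma 1(b) to both families, with $3d$ in place of $d$. Some sample $x$ of length $C_1d$ satisfies both conclusions. Let $Y$ be the set of its points. Fix $\lambda$, and let $W$ be the set appearing in (12).

Since $\rho\psi_\lambda=1$, Markov's inequality gives $\rho\{\psi_\lambda>20\}\le1/20$. Put $H=\{\psi_\lambda>36\}$. The conclusion for $\mathcal S_2$ gives $\hat P_x(H)\le2/20$. The pair $(W\setminus H,Y\setminus H)$ belongs to $\mathcal S_1$, so

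$$\Big(\rho(W)-\frac1{20}\Big)+\Big(1-\frac2{20}\Big)\le\frac{21}{20}.$$

Thus $\rho(W)\le1/5$, which proves (12). ■

## REFERENCES

[1] Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. 2026. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684.

[2] Alon, N., Gonen, A., Hazan, E., and Moran, S. 2021. Boosting simple learners. *Proc. 53rd ACM Symposium on Theory of Computing.*

[3] Alon, N., Hanneke, S., Holzman, R., and Moran, S. 2021. A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE Symposium on Foundations of Computer Science.*

[4] Alon, N., Hanneke, S., Moran, S., and Waknine, T. 2026. Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[5] Dadush, D., Nikolov, A., Talwar, K., and Tomczak-Jaegermann, N. 2018. Balancing vectors in any norm. *Proc. 59th IEEE Symposium on Foundations of Computer Science.*

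[6] Eldan, R., and Singh, M. 2018. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms* **53**, 289-307.

[7] Erdős, P. 1963. On a problem in graph theory. *Math. Gazette* **47**, 220-223.

[8] Har-Peled, S., and Sharir, M. 2011. Relative $(p,\epsilon)$-approximations in geometry. *Discrete Comput. Geom.* **45**, 462-496.

[9] Hole, A. Some variants on a theorem of Vapnik. *Preprint, Department of Mathematics, University of Oslo.*

[10] Kupavskii, A., and Zhivotovskiy, N. 2017. When are epsilon-nets small? arXiv:1711.10414.

[11] Matoušek, J., Welzl, E., and Wernisch, L. 1993. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13**, 455-466.

[12] Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique, exposé 5.

[13] Reis, V., and Rothvoss, T. 2022. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

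[14] Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145-147.

[15] Siegel, J., and Xu, J. 2022. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* **68**, 3354-3361.

[16] Vapnik, V. 1982. *Estimation of Dependences Based on Empirical Data.* Springer-Verlag, New York.
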